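# Perfect Timing Privacy Without TDMA Delays in Shared Schedulers with Exchangeable Background Traffic

Claude

*Autonomous unpublished manuscript*

**Abstract.** A user of a shared scheduler can learn about another user's traffic from the delays of his own jobs. Time division (TDMA) removes this side channel, but its delay grows linearly in the number $M$ of users. We show that exact privacy need not cost this much. For a slotted server with unit jobs and any $k\ge2$, we construct a policy under which the members of any group of $k$ users can neither learn about nor signal to one another, whatever they send and however long they wait. The guarantee assumes that the remaining users' arrival sequences are mutually independent and exchangeable in time, for example i.i.d. with unknown laws. For Poisson traffic with known rates and total load $\lambda<1$, the mean delay is $O(k/(1-\lambda)^2)$, regardless of $M$. For equal rates, $\lambda\ge1/2$ and $3\le k\le M$, we prove a converse over all policies. It shows that our policy is optimal up to a universal constant when $M\ge k/(1-\lambda)^2$, and up to a factor $O(\sqrt{\ln(eM/k)})$ for every $M$.

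## I. Introduction

When several users share a processor or a link, the service that one of them receives usually depends on what the others send. An attacker, Bob, can use this dependence to infer the traffic of an innocent user, Alice, which gives a timing side channel. If Alice cooperates, the same dependence gives a covert channel.

Kadloor, Kiyavash and Venkitasubramaniam [1] asked how much delay it costs to suppress the side channel. Consider $M$ Poisson users with total load $\lambda=1-\delta$. First-come-first-served (FCFS) has delay of order $1/\delta$, but they show that it can reveal Alice's pattern completely. Their accumulate-and-serve policy hides fine timing, though it does not protect the number of jobs in each batch. TDMA leaks nothing, and neither does their proportional TDMA once its rates are fixed, but the delay is of order $M/\delta$ even for equal rates. They end by asking what remains of privacy when Alice's traffic is not Poisson.

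These results suggest that a scheduler must either reserve slots in advance, and pay a factor $M$ in delay, or leak at some positive rate. The second option is a real loss, because a patient attacker can accumulate any positive rate into an unlimited amount of information.

A small example shows that there is a third option. Each of three users sends one job or none, by a fair coin toss. A static reservation needs three slots. Suppose instead that the scheduler opens two slots when the number of jobs is even and three when it is odd, and places the jobs at random. All jobs are served, and the mean number of slots drops to $2.5$. Whatever two of the users do, the third user's coin makes the number of slots uniform on $\{2,3\}$. Hence neither of the two learns anything about the other.

We show that this effect is strong enough to remove the whole factor $M$. Our contributions, all for unit jobs in slotted time, are the following.

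1. *A policy with zero leakage.* Up to $k$ users, victims and attackers together, may behave arbitrarily. If the other users are mutually independent and exchangeable in time, the law of the attackers' entire infinite view does not depend on the victims' traffic (Theorem V.3). The scheduler need not know who the $k$ users are, or the true laws of the others.

2. *Delay independent of the number of users.* Under Poisson traffic with arbitrary known rates, the mean delay of this policy is $O(k/\delta^2)$ (Theorem VI.1). At a fixed load, protecting every user perfectly from every other single user therefore costs only a constant factor over FCFS.

3. *A converse for all policies.* For equal rates, $\lambda\ge1/2$ and $k\ge3$, a delay of order $\min\{k/\delta^2,\sqrt{kM}/\delta\}$ is unavoidable. This holds even if the attacker is one passive user and the leakage need only be sublinear in time (Theorem IV.1). In this setting the optimal delay is $\Theta(k/\delta^2)$ when $M\ge k/\delta^2$, and $\Theta(k)$ for all $M$ at a fixed load (Corollary VI.2).

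## II. Related Works

The closest work is [1], from which we take the delay model and two ingredients of our policy: batching and randomly assigned slots. Gong, Kiyavash and Venkitasubramaniam [2] studied the two-user channel with equivocation as the metric. Kadloor and Kiyavash [3] and Gong and Kiyavash [4] proved that work-conserving and deterministic work-conserving policies, respectively, leak substantially in their models. Covert channels through FCFS and round robin are analyzed in [5], [6].

Among defenses, Ford [7] permits multiplexing subject to a bound on the leakage rate. Beams, Kannan and Angel [8] isolate the clients who ask for privacy and preserve conventional performance for the rest. Dummy requests and shuffling appear in the private allocators of Angel, Kannan and Ratliff [9]. Feldman, McMillan and Talwar [10] use dummies to make batch sizes differentially private. We know of no earlier policy with zero leakage between every pair of users and delay bounded in $M$.

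Several of our tools come from other areas. Releasing a statistic that is independent of each individual sample, as in the parity example, is the synergistic disclosure of Rassouli, Rosas and Gündüz [11]. The duality between $k$-wise indistinguishability and low-degree polynomials was developed by Bogdanov, Ishai, Viola and Williamson [12]. Treating the noise operator as a polynomial in its parameter is a known device; see [13]. The independence of sequential ranks is classical and underlies online conformal prediction [14]. The squared Krawtchouk polynomial in our converse is modeled on the linear programming bound for codes [15].

Section III gives the model and Section IV the converse. Section V presents the policy and proves its privacy, and Section VI bounds its delay. The longer proofs are in the appendices.

## III. System Model and Definitions

Time is divided into slots $t=1,2,\dots$. At the start of slot $t$, user $i\in\{1,\dots,M\}$ issues $A_i(t)$ unit jobs. The scheduler then serves at most one waiting job. A *policy* may use all arrivals so far and private randomness, and it may idle. The policy is public. The system starts empty. Let $Q_i(t)$ be the number of jobs of user $i$ left at the end of slot $t$, and let $Q=\sum_iQ_i$.

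Under *nominal traffic*, the $A_i(t)$ are independent Poisson variables with means $\lambda_i>0$ known to the scheduler. We write $\lambda=\sum_i\lambda_i<1$ and $\delta=1-\lambda$. As in [1], delay is evaluated under nominal traffic. We define it through Little's law:
$$\mathcal D=1+\limsup_{n\to\infty}\frac1{\lambda n}\sum_{t=1}^n\mathbf E\,Q(t).$$
The letters $c$ and $C$ denote positive universal constants, which may change from line to line.

### A. Two privacy requirements

The *view* of a set of users consists of their own coins, their arrivals, and the slots in which their jobs are served. A *strategy* chooses their arrivals adaptively from their view so far.

An arrival sequence is *exchangeable* if its law is invariant under finite permutations of the slots. Every i.i.d. sequence is exchangeable, and so is every mixture of i.i.d. sequences.

**Definition III.1.** A policy is *$k$-private* if the following holds for all disjoint sets of users $\mathcal A$ (Alice) and $\mathcal B$ (Bob) with $|\mathcal A|+|\mathcal B|\le k$. Suppose that the remaining users, the *bystanders*, have exchangeable arrival sequences, independent of one another and of all coins. Then, for every strategy of Bob, the law of his infinite view is the same for all arrival sequences of Alice.

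The case $k=2$ has one victim and one attacker, and the case $k=M$ is full isolation. Under a $k$-private policy, Bob's posterior equals his prior for any exogenous arrival process of Alice that is independent of the bystanders. His estimation error is then the maximum possible, the value that TDMA attains in [1].

The converse needs much less.

**Definition III.2.** A policy is *weakly $k$-private* if the following holds under nominal traffic. For every user $j$ and every set $S$ of at most $k-1$ other users, the mutual information between the arrivals of $S$ and the view of $j$ over the first $n$ slots is $o(n)$.

Every $k$-private policy is weakly $k$-private, since its mutual information is zero.

## IV. A Limit on the Delay of Any Private Policy

**Theorem IV.1.** *Let $\lambda_i=\lambda/M$, $\ 1/2\le\lambda<1$ and $2\le k\le M$. Put $h=k/8$ if $k\ge3$, and $h=1/(2\ln(1/\delta))$ if $k=2$. Every weakly $k$-private policy satisfies*
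$$\mathcal D\ \ge\ \frac1{81}\min\Big\{\frac h{\delta^2},\ \frac{\sqrt{hM}}{\delta}\Big\}.$$

*Proof.* See Appendix A. ∎

The idea is as follows. If delays are short, each user's service in a window follows his own arrivals. Privacy prevents that service from responding to any $k-1$ other users. When tested against polynomials of degree below $k$, the number of idle slots therefore behaves like capacity minus total demand. A suitable nonnegative polynomial puts its weight on demands that are about $\sqrt k$ standard deviations above the mean. Idle time cannot be negative, so the window must be long enough for its spare capacity to cover such a deviation.

Two remarks are in order.

- A policy that beats this bound leaks at a positive upper rate to a single user who merely watches his own ordinary traffic.
- For $k=M\ge3$ the bound has order $M/\delta$. Proportional TDMA with fixed rates is thus optimal for full isolation, up to a constant. In particular, a delay bounded in $M$ is impossible without some assumption on the bystanders.

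## V. A Provably Private Scheduling Policy

Our policy serves jobs in shuffled batches, so users affect one another only through the batch lengths. Each length must cover the total demand and yet be independent of any $k$ users.

### A. An upper bound on a sum that is independent of any k terms

**Lemma V.1.** *Let $k\ge1$, and let $y_1,\dots,y_M$ be independent, finitely supported random variables with*
$$|y_i|\le1,\qquad \mathbf Ey_i=0,\qquad \sum_i\mathbf Ey_i^2\le k.$$
*There is a randomized function $\Lambda$ of $(y_1,\dots,y_M)$ such that:*

1. *$\sum_iy_i\le14k+\Lambda$ always;*
2. *given the values of any $k$ or fewer of the $y_i$, we have $\Lambda=\ell$ with probability exactly $2^{-\ell-1}$, for $\ell=0,1,2,\dots$.*

*Proof.* See Appendix B. ∎

### B. Rank and pad policy

Set
$$b=\lceil12/\delta\rceil,\qquad T=4kb^2,\qquad m_i=\lambda_iT.$$
Frame $f$ consists of slots $(f-1)T+1,\dots,fT$. Let $X_{i,f}$ be the number of jobs that user $i$ issues in frame $f$. Let $\mathrm{clip}_i$ be the projection onto the interval $[\lfloor m_i\rfloor-b,\lfloor m_i\rfloor+b]$. Let $\nu_i$ be the law of $\mathrm{clip}_i(X)$ for $X\sim\mathrm{Poisson}(m_i)$, and let $\bar\nu_i$ be its mean.

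At the end of frame $f$ the scheduler takes four steps.

1. **Rank.** For each user $i$, draw independent uniform $\zeta_{i,f},\zeta'_{i,f}\in(0,1)$. Let $R_{i,f}\in\{1,\dots,f\}$ be the rank, in increasing order, of $X_{i,f}+\zeta_{i,f}$ among the numbers $X_{i,g}+\zeta_{i,g}$, $g\le f$. The *request* $r_{i,f}$ is the quantile of $\nu_i$ at level $U_{i,f}=(R_{i,f}-\zeta'_{i,f})/f$.

2. **Pad.** Apply the function of Lemma V.1, built for the laws $\nu_i$, to the numbers $y_i=(r_{i,f}-\bar\nu_i)/(2b)$, using fresh coins. Call the result $\Lambda_f$. The length of batch $f$ is
$$N_f=T+2b(\Lambda_f-2).$$

3. **Label.** For each $i$, give $r_{i,f}$ slots of the batch the label $i$. Take $16kb$ further slots, and independently give each of them the label $i$ with probability $\lambda_i$, or no label with probability $\delta$. Let $W_{i,f}$ be the number of these slots labeled $i$. Leave the remaining slots unlabeled, and permute the batch uniformly at random.

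4. **Serve.** Start batch $f$ as soon as batch $f-1$ has ended. A slot labeled $i$ serves the oldest waiting job of user $i$, whichever frame it arrived in. In all other cases the server idles.

We check that these steps are well defined. Requests always lie in the support of $\nu_i$, so $|y_i|\le1$. Clipping does not increase variance, so $\sum_i\mathbf Ey_i^2\le T/(4b^2)=k$ under the laws $\nu_i$. Thus Lemma V.1 applies.

For $a>0$ and real $z$,
$$(z-a)_+\le z^2/(4a).\tag{1}$$
Since $\mathrm{clip}_i(X)\le X+(m_i-X-b)_+$, this gives $\bar\nu_i\le m_i+m_i/(4b)$. The number of slots needed in Step 3 is therefore at most
$$\lambda T+kb+2b(14k+\Lambda_f)+16kb\ \le\ T-3kb+2b\Lambda_f\ \le\ N_f,$$
where we used $\delta T\ge48kb$ and $k\ge2$. So the batch is long enough for every input.

### C. Analysis

Step 1 is what frees the guarantee from any knowledge of the bystanders' laws.

**Lemma V.2.** *If the arrivals of user $i$ are exchangeable, then $r_{i,1},r_{i,2},\dots$ are i.i.d. with law $\nu_i$.*

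*Proof.* The numbers $X_{i,g}+\zeta_{i,g}$, $g\le f$, are exchangeable and almost surely distinct, so their ordering is a uniform permutation. The sequential ranks $(R_{i,1},\dots,R_{i,f})$ map orderings bijectively onto $\{1\}\times\{1,2\}\times\dots\times\{1,\dots,f\}$. They are therefore independent and uniform. Hence the $U_{i,f}$ are i.i.d. uniform on $(0,1)$. ∎

**Theorem V.3.** *For all nominal rates with $\lambda<1$ and all $2\le k\le M$, rank and pad is $k$-private. Moreover, in the setting of Definition III.1, the law of Bob's view does not depend on the bystanders' laws, and it is unchanged if Alice uses an adaptive strategy.*

*Proof.* At the end of frame $f$, give Bob the following extra information: his rank coins, his requests, $\Lambda_f$, and the positions in batch $f$ of all slots with each label in $\mathcal B$. His true view is a function of this enlarged view and his own coins.

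Let $\mathcal H_f$ consist of the coins of the users in $\mathcal A\cup\mathcal B$, their arrivals, rank coins and requests through frame $f$, and the labeled batches $1,\dots,f-1$. Batch $f$ starts after frame $f$, and an unused slot is never reassigned. So $\mathcal H_f$ depends on the bystanders only through their requests in frames before $f$.

By Lemma V.2, given $\mathcal H_f$, the bystanders' requests in frame $f$ are independent with laws $\nu_i$. The other requests, at most $k$ in number, are fixed points of the corresponding supports. By Lemma V.1,
$$\Pr(\Lambda_f=\ell\mid\mathcal H_f)=2^{-\ell-1}.$$
Given $\mathcal H_f$ and $\Lambda_f$, the counts $(W_{i,f})_{i\in\mathcal B}$ have a fixed law. Bob's slots are then a uniformly random placement of $r_{i,f}+W_{i,f}$ labels $i$, for $i\in\mathcal B$, among $N_f$ positions.

Thus each new part of the enlarged view has a conditional law that depends only on its earlier parts and on Bob's strategy. These conditional laws determine the law of the infinite view. ∎

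We make three observations.

- Alice may know Bob's coins and try to signal to him. Under the hypotheses of the theorem, she cannot convey even one bit in unlimited time.
- The proof shows Bob all of his slots, used or not. Finer probing within those slots would give him nothing more.
- If the assumption on the bystanders fails, Alice still affects the other users only through her counts per frame. This is the property behind the guarantee for accumulate-and-serve in [1].

## VI. Delay Analysis

**Theorem VI.1.** *For all nominal rates with $\lambda<1$ and all $2\le k\le M$, rank and pad satisfies*
$$\mathcal D\le Ck/\delta^2.\tag{2}$$
*If the rates are equal and $\lambda\ge1/2$, it also satisfies*
$$\mathcal D\le C\sqrt{kM\ln(eM/k)}\,/\,\delta.\tag{3}$$

*Proof.* See Appendix C. ∎

Combining Theorems IV.1, V.3 and VI.1 gives the price of privacy.

**Corollary VI.2.** *Let the rates be equal, $1/2\le\lambda<1$ and $3\le k\le M$. Let $\mathcal D^*$ be the infimum of the delay over $k$-private policies, or over weakly $k$-private policies. In either case,*
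$$c\min\Big\{\frac k{\delta^2},\frac{\sqrt{kM}}\delta\Big\}\ \le\ \mathcal D^*\ \le\ C\min\Big\{\frac k{\delta^2},\frac{\sqrt{kM\ln(eM/k)}}\delta\Big\}.$$

Under these hypotheses the bounds match in the following regimes.

| Regime | Optimal delay |
|---|---|
| Many users, $M\ge k/\delta^2$ | $\Theta(k/\delta^2)$ |
| Large groups, $k\ge M/2$ | $\Theta(M/\delta)$ |
| Fixed load, any $M$ | $\Theta(k)$, with constants depending on $\lambda$ |

- At a fixed load, delay is set by the number of users who must be protected or distrusted together. The total number of users plays no role.
- In these regimes, zero leakage against adaptive attackers costs only a constant factor more than a zero leakage rate against one passive observer.

## VII. Concluding Remarks

Independent exchangeable background traffic can hide a group of users from one another exactly, even though the scheduler keeps responding to demand. In this setting the closing question of [1] has a strong answer: the victim's arrival process can be arbitrary.

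Two gaps remain in heavy traffic. For $k\ll M\ll k/\delta^2$, our bounds can differ by a factor of order $\sqrt{\ln(M/k)}$. For $k=2$ and large $M$, they differ by a factor of order $\ln(1/\delta)$.

The construction also has practical limits. Its constants are large, and its delay guarantee needs the nominal rates. The padding rule is the solution of a finite linear program, which we do not show how to solve efficiently in general. Finally, we do not claim exact privacy when the bystanders are correlated or not exchangeable.

## Appendix A. Proof of Theorem IV.1

Assume $\mathcal D<\infty$, and fix a window length $\tau$. In the window of slots $a+1,\dots,a+\tau$, let $X_j$ and $Z_j$ be the numbers of jobs of user $j$ that arrive and that are served. Then $X_j\sim\mathrm{Poisson}(m)$ with $m=\lambda\tau/M$, and
$$Z_j=X_j+Q_j(a)-Q_j(a+\tau).\tag{4}$$
The number of idle slots is $J=\tau-\sum_jZ_j\in[0,\tau]$.

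Let $s_j\in\{0,1\}$ be a function of $X_j$ and of an independent coin, with the same rule for every $j$ and with $\Pr(s_j=1)=\pi\in(0,1/2]$. Put
$$\chi_j=\frac{s_j-\pi}{\sqrt{\pi(1-\pi)}},\qquad\chi_S=\prod_{j\in S}\chi_j,\qquad\chi^*=\sqrt{\frac{1-\pi}\pi}.$$
The $\chi_S$ are orthonormal, $-1\le\chi_j\le\chi^*$, and $\mathbf E\chi_j^3\ge0$.

Write $\langle\cdot\rangle$ for the expectation averaged over $a=0,\dots,n-1$. Since $\mathcal D<\infty$, we may let $n\to\infty$ along a sequence on which $\mathbf EQ(n)$ is bounded.

### A. Three estimates

First, summing (4) over $j$ and telescoping in $a$ gives
$$\langle J\rangle\to\delta\tau.\tag{5}$$

Second, $Q_j(a)$ is independent of $\chi_j$ by causality. Hence (4) gives
$$\sum_j\langle Z_j\chi_j\rangle\ge\Delta-o(1),\qquad\text{where }\Delta=M\,\mathbf E[X_1\chi_1]-\chi^*\lambda\mathcal D.\tag{6}$$

Third, weak privacy implies
$$\langle Z_j\chi_S\rangle\to0\qquad\text{if }|S|\le k-1\text{ and }S\not\subseteq\{j\}.\tag{7}$$
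To see this, let $S'=S\setminus\{j\}$. Windows whose starting points agree modulo $\tau$ are disjoint, so the arrivals of $S'$ in them are independent. The mutual informations between these blocks of arrivals and the view of $j$ up to slot $n+\tau$ therefore sum to at most the total mutual information, which is $o(n)$. Apart from the independent coins, $\chi_{S'}$ is a bounded mean-zero function of one block, and $Z_j\chi_{S\cap\{j\}}$ is a bounded function of the view. Pinsker's and Jensen's inequalities now give (7).

### B. Idle time is nonnegative

We claim that
$$\delta\tau\ge\sqrt{h/M}\;\Delta.\tag{8}$$
We may assume $\Delta>0$.

*The case $k\ge3$.* Let $d=\lfloor(k-1)/2\rfloor$, so that $k/4\le d\le M/2$. Define
$$K_e=\binom Me^{-1/2}\sum_{|S|=e}\chi_S,\qquad P=(K_{d-1}+K_d)^2.$$
Since $\chi_j^2$ is affine in $\chi_j$, we can write $P=\sum_{|S|\le k-1}\hat P(S)\chi_S$. Here $\hat P(\emptyset)=\mathbf EP=2$.

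Every moment $\mathbf E[\chi_j\chi_S\chi_{S'}]$ is nonnegative. For $|S|=d-1$ and $|S'|=d$, it equals $1$ if $S'=S\cup\{j\}$ and $0$ otherwise. Thus
$$\sum_j\hat P(\{j\})\ge2\sum_j\mathbf E[\chi_jK_{d-1}K_d]=2\sqrt{d(M-d+1)}\ge2\sqrt{hM}.$$
By symmetry, the coefficients $\hat P(\{j\})$ have a common value $\kappa\ge2\sqrt{h/M}$. By (7),
$$0\le\langle JP\rangle=2\langle J\rangle-\kappa\sum_j\langle Z_j\chi_j\rangle+o(1).$$
Together with (5) and (6), this proves (8).

*The case $k=2$.* Let $H=-\sum_j\chi_j$. By (6) and (7), $\langle JH\rangle\ge\Delta-o(1)$.

Each $-\chi_j$ is at most $1$ and has mean $0$ and variance $1$. For $\theta>0$ and $z\le1$, the function $e^{\theta z}$ lies below the parabola that is tangent to it at $-1$ and meets it at $1$. Hence $\mathbf Ee^{-\theta\chi_j}\le\cosh\theta\le e^{\theta^2/2}$. Jensen's inequality with the weight $J/\langle J\rangle$ gives
$$\exp\Big(\theta\frac{\langle JH\rangle}{\langle J\rangle}\Big)\le\frac{\langle Je^{\theta H}\rangle}{\langle J\rangle}\le\frac\tau{\langle J\rangle}e^{\theta^2M/2}.$$
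Using (5) and optimizing over $\theta$, we get $\Delta\le\delta\tau\sqrt{2M\ln(1/\delta)}$, which is (8).

### C. Choice of the window

Suppose first that $\mathcal D\le M/6$. Take $\tau=\lceil2\mathcal D\rceil\le3\mathcal D$, so that $m\le1/2$, and take $s_j=\mathbf 1\{X_j\ge1\}$. Then
$$\pi\le\tfrac12,\qquad(\chi^*)^2=\frac1{e^m-1}\ge\frac1{2m},\qquad\mathbf E[X_1\chi_1]=m\chi^*.$$
It follows that $\Delta=\chi^*\lambda(\tau-\mathcal D)\ge\sqrt{\lambda\tau M/8}$. By (8), $\tau\ge h/(16\delta^2)$, and so $\mathcal D\ge h/(48\delta^2)$.

Suppose next that $\mathcal D>M/6$. Take $\tau=\lceil72\mathcal D^2/M\rceil\le90\mathcal D^2/M$, so that $\sqrt m\ge6\mathcal D/M>1$. Let $s_j$ indicate that $X_j$ exceeds its median, with ties randomized so that $\pi=1/2$. Then $\chi^*=1$.

The difference $F=X_1-X_2$ has $\mathbf EF^2=2m$ and $\mathbf EF^4=2m+12m^2\le14m^2$. By Hölder's inequality,
$$\mathbf E[X_1\chi_1]=\mathbf E|X_1-\mathrm{median}|\ge\tfrac12\mathbf E|F|\ge\frac{(2m)^{3/2}}{2\sqrt{14m^2}}\ge\frac{\sqrt m}3.$$
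Hence $\Delta\ge M\sqrt m/6=\sqrt{\lambda\tau M}/6$. By (8), $\tau\ge h/(72\delta^2)$. Therefore $\mathcal D\ge\sqrt{M\tau/90}\ge\sqrt{hM}/(81\delta)$. ∎

## Appendix B. Proof of Lemma V.1

Let $Y=\sum_iy_i$. Let $\mathcal P$ be the linear span of the functions of $y=(y_1,\dots,y_M)$ that depend on at most $k$ coordinates.

### A. Low-degree functions have little mass in the tail

We first show that, for every $p\in\mathcal P$ and every integer $\ell\ge0$,
$$\mathbf E\big[|p|\,\mathbf 1\{Y>14k+\ell\}\big]\le2^{-\ell-3}\,\mathbf E|p|.\tag{9}$$

Let $\mathcal N_\rho p(y)$ be the mean of $p$ when each coordinate of $y$ is independently kept with probability $\rho$ and resampled otherwise. The operator $\mathcal N_\rho$ is self-adjoint and preserves nonnegativity. For $p\in\mathcal P$, the value $\mathcal N_\rho p(y)$ is a polynomial in $\rho$ of degree at most $k$, and it equals $p(y)$ at $\rho=1$. Lagrange interpolation at the nodes $\rho_j=j/(4k)$, $0\le j\le k$, gives
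$$p=\sum_ja_j\,\mathcal N_{\rho_j}p,\qquad\sum_j|a_j|\le\sum_j\frac{(4k)^k}{j!\,(k-j)!}=\frac{(8k)^k}{k!}\le(8e)^k.\tag{10}$$

Put $Z=\sum_iy_i^2$ and $\omega=e^Y+e^Z\ge1$. We have $e^z\le1+z+z^2$ on $[-1,1]$ and $e^z\le1+2z$ on $[0,1]$. Applying these bounds coordinate by coordinate gives
$$\mathcal N_\rho e^Y\le e^{\rho(Y+Z)+k},\qquad\mathcal N_\rho e^Z\le e^{2\rho Z+2k}.$$
Hence $\mathcal N_\rho\omega\le2e^{2k}\sqrt\omega$ for $0\le\rho\le1/4$. By (10), self-adjointness and Cauchy–Schwarz,
$$\mathbf E[|p|\omega]\le\sum_j|a_j|\,\mathbf E\big[|p|\,\mathcal N_{\rho_j}\omega\big]\le2(8e^3)^k\sqrt{\mathbf E|p|\cdot\mathbf E[|p|\omega]}.$$
Therefore $\mathbf E[|p|e^Y]\le4(64e^6)^k\,\mathbf E|p|$. Since $4(64e^{-8})^k\le1/8$, Markov's inequality gives (9).

### B. Duality

Because $Y\le M$, it suffices to construct $\Lambda$ with values in $\{0,\dots,M\}$ and conditional probabilities $q_\ell=2^{-\ell-1}$ for $\ell<M$ and $q_M=2^{-M}$. When the value $M$ occurs, we then add an independent variable that equals $j$ with probability $2^{-j-1}$.

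Let $\ell(y)$ be the least integer $\ell\ge0$ with $Y\le14k+\ell$. Consider the probability kernels $g_\ell(y)$, $0\le\ell\le M$, that vanish for $\ell<\ell(y)$. They form a nonempty compact convex set. We need one for which the orthogonal projection of each $g_\ell$ onto $\mathcal P$ is the constant $q_\ell$.

Suppose that none exists. The separating hyperplane theorem then gives $p_0,\dots,p_M\in\mathcal P$ such that
$$\mathbf E\Big[\max_{\ell\ge\ell(y)}p_\ell(y)\Big]=\max_g\sum_\ell\mathbf E[g_\ell p_\ell]<\sum_\ell q_\ell\,\mathbf Ep_\ell.\tag{11}$$
Subtracting $p_0$ from every $p_\ell$ changes both sides equally, so we may assume $p_0=0$.

Where $\ell(y)=0$, the maximum on the left is at least $\sum_{\ell\ge1}2q_\ell(p_\ell)_+$, because the weights $2q_\ell$ sum to one. Where $\ell(y)=\ell\ge1$, it is at least $-|p_\ell|$, and there $Y>14k+\ell-1$. By (9), the left side of (11) is at least
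$$\sum_{\ell\ge1}\Big(2q_\ell\,\mathbf E(p_\ell)_+-\big(\tfrac14q_\ell+2^{-\ell-2}\big)\mathbf E|p_\ell|\Big).$$
Now $2p_+=p+|p|$ and $2^{-\ell-2}\le q_\ell/2$. The last sum is therefore at least $\sum_\ell q_\ell\mathbf Ep_\ell$, which contradicts (11). ∎

## Appendix C. Proof of Theorem VI.1

Traffic is nominal throughout. Fix a user $i$ and drop his index. Write $\mu=\lambda_i$, $m=\mu T$ and $w=\mathbf EW_f=4m/b$.

We use the Dvoretzky–Kiefer–Wolfowitz (DKW) inequality [16]: the empirical distribution function of $n$ i.i.d. real samples differs from the true one by more than $x$ in supremum norm with probability at most $2e^{-2nx^2}$.

### A. Batch times

By Lemmas V.1 and V.2, the $\Lambda_f$ are i.i.d., and the whole sequence is independent of this user's arrivals, requests and counts $W_f$.

Batch $f$ occupies slots $\sigma_f+1,\dots,\sigma_f+N_f$, where
$$\sigma_f=fT+V_f,\qquad V_1=0,\qquad V_{f+1}=\big(V_f+2b(\Lambda_f-2)\big)_+.$$
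Since $N_f\ge T-4b$, consecutive batches are separated by at most $4b$ slots.

The variable $V_f/(2b)$ is distributed as the maximum of a random walk with steps $\Lambda_g-2$. We have $\mathbf E(3/2)^{\Lambda_g-2}=8/9$, so the maximal inequality for supermartingales gives $\Pr(V_f\ge2bx)\le(2/3)^x$. Consequently,
$$G_f:=V_f+2b\Lambda_f+8b\quad\text{satisfies}\quad\mathbf Ee^{G_f/(8b)}\le C.\tag{12}$$

### B. Jobs in excess of the request

Let $O_f=(X_f-r_f)_+$. Define $B_0=0$ and
$$B_f=(B_{f-1}+2O_f-W_f)_+=\max_{0\le g\le f}\sum_{j=g+1}^f(2O_j-W_j).$$
We show that
$$\limsup_{F\to\infty}\frac1F\sum_{f<F}\mathbf EB_f\le4w.\tag{13}$$

*Requests agree with clipped counts.* Let $H$ be the continuous distribution function of $X_f+\zeta_f$. Then $H(X_f+\zeta_f)$ is uniform and independent of the past, and $\mathrm{clip}(X_f)$ is the quantile of $\nu$ at this level.

Let $\varepsilon_f$ be the supremum distance between $H$ and the empirical distribution function of the first $f-1$ values $X_g+\zeta_g$. Then $|U_f-H(X_f+\zeta_f)|\le\varepsilon_f+1/f$. The quantile function of $\nu$ has at most $2b$ jumps. Therefore
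$$\Pr\big(r_f\ne\mathrm{clip}(X_f)\mid\text{past}\big)\le4b(\varepsilon_f+1/f).\tag{14}$$

*Moments of the excess.* We have
$$O_f\le O_f^*+2b\,\mathbf 1\{r_f\ne\mathrm{clip}(X_f)\},\qquad O_f^*=(X_f-\lfloor m\rfloor-b)_+.$$
By (1), $O_f^*\le(X_f-m)^2/(4(b-1))$, so $\mathbf E[2O_f^*]\le w/6$.

Also $\mathbf E(O_f^*)^2\le m^2/b^2=w^2/16$. For $m\ge1$ this follows from the same pointwise bound and $\mathbf E(X_f-m)^4\le4m^2$. For $m<1$ it follows from
$$(X_f-b)_+^2\le X_f(X_f-1)(X_f-2)(X_f-3)/b^2,$$
whose right side has mean $m^4/b^2$.

By (14) and DKW, outside an event of the past whose probability is exponentially small in $f$,
$$\mathbf E[2O_f\mid\text{past}]\le w/4,\qquad\mathbf E[4O_f^2\mid\text{past}]\le w^2.\tag{15}$$

*Drift.* When (15) holds,
$$\mathbf E[B_f^2-B_{f-1}^2\mid\text{past}]\le-\tfrac w2B_{f-1}+2w^2.\tag{16}$$
Indeed, if $B_{f-1}=0$, then $B_f\le2O_f$. Otherwise $B_{f-1}\ge1$, and since $\mathbf EW_f^2\le w+w^2$, the left side is at most $-\frac32wB_{f-1}+w+2w^2$.

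When (15) fails, (16) is violated by at most a multiple of $1+B_{f-1}$, with a factor that does not depend on $f$. Since $\mathbf EB_f^2=O(f^2)$, the expected violations are summable by Cauchy–Schwarz. Summing (16) over $f$ proves (13).

### C. Proof of (2)

By induction, at most $B_f$ jobs from frames $1,\dots,f$ remain when batch $f$ ends. A job of frame $f$ waits at most $2T+G_f$ slots until that time. The ends of batches $f-1$ and $f$ are at most $T+G_f$ slots apart. Hence
$$\sum_{t\le FT}Q_i(t)\le\sum_{f\le F}\big(X_f(2T+G_f)+B_{f-1}(T+G_f)\big).$$
The variable $G_f$ is independent of $(X_f,B_{f-1})$. By (12), (13) and $w\le m$, the upper time average of $\mathbf EQ_i$ is at most $Cm=C\lambda_iT$. Summing over the users gives $\mathcal D\le CT\le Ck/\delta^2$.

### D. Proof of (3)

Now $\mu=\lambda/M$. Put $L=\ln(eM/k)$, so that $1\le L\le M/k$. Since
$$M\sqrt{mL}/\lambda=2b\sqrt{kML/\lambda},$$
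it suffices to bound the upper time average of $\mathbf EQ_i$ by $C\sqrt{mL}$. For $m\le L$ this was just done, so assume $m>L$.

Let $\bar A(t)$ count the user's arrivals in slots $1,\dots,t$, and let $\bar S(t)$ count the slots among these that carry his label. With $\Phi=\bar A-\bar S$, Lindley's formula reads
$$Q_i(t)=\max_{0\le s\le t}\big(\Phi(t)-\Phi(s)\big).\tag{17}$$
Define
$$I_f=[\sigma_f,\sigma_{f+1}),\qquad\Gamma_f=\sum_{g<f}(X_g-r_g-W_g),\qquad Y_f=\max_{t\in I_f}|\Phi(t)-\Gamma_f-m|.$$

*Fluctuations within one batch.* For $t\in I_f$,
$$\Phi(t)-\Gamma_f=X_f+\big(\bar A(t)-\bar A(fT)\big)-\big(\bar S(t)-\bar S(\sigma_f)\big).$$
Let $u=\min\{1,(t-\sigma_f)/N_f\}$ be the fraction of the batch that has elapsed. Then $|t-fT-uT|\le G_f$. Center the first bracket at $\mu(t-fT)$ and the second at $u(r_f+W_f)$. This gives
$$Y_f\le|X_f-m|+|r_f-m|+W_f+\mu G_f+\alpha_f+\beta_f,\tag{18}$$
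where
$$\alpha_f=\max_{0\le s\le T+G_f}\big|\bar A(fT+s)-\bar A(fT)-\mu s\big|,$$
$$\beta_f=\max_{0\le s\le N_f}\Big|\bar S(\sigma_f+s)-\bar S(\sigma_f)-\frac s{N_f}(r_f+W_f)\Big|.$$

Set $\theta=\frac1{48}\sqrt{L/m}$ and $\phi=12\theta$. From $m=4kb^2\mu$ and $Lk\mu\le1$ we get
$$\phi\le1,\qquad\phi^2m\le L,\qquad\phi\mu\le\frac1{8b},\qquad\frac16\sqrt{\frac k{2M}}\le\theta w\le\frac16.\tag{19}$$
Each of the six terms $\xi$ on the right of (18) satisfies $\mathbf Ee^{\phi\xi}\le e^{CL}$, for the following reasons.

- The Poisson moment generating function gives $\mathbf Ee^{\phi|X_f-m|}\le2e^{\phi^2m}$. The same bound holds for $r_f$, which has the law of $\mathrm{clip}(X_f)$, because clipping moves points toward $m$.
- The binomial variable $W_f$ satisfies $\mathbf Ee^{\phi W_f}\le e^{2\phi w}$. The term $\mu G_f$ is covered by (12).
- The user's arrivals are independent of $G_f$, so Doob's inequality gives $\mathbf E[e^{\phi\alpha_f}\mid G_f]\le8e^{\phi^2\mu(T+G_f)}$. Now apply (12).
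- Given $N_f$ and $K=r_f+W_f\ge1$, the user's slots form a uniform $K$-subset of the batch. Generate it by drawing $K$ positions with replacement and completing the distinct ones at random. Given the subset, each of its points is drawn once on average. By Jensen's inequality, $\mathbf Ee^{\phi\beta_f}$ is at most the corresponding moment of the deviation $\tilde\beta$ of the draws with replacement. DKW gives $\mathbf Ee^{\tilde\beta^2/K}\le3$, and hence $\mathbf E[e^{\phi\beta_f}\mid K,N_f]\le3e^{\phi^2K/4}$. This also holds for $K=0$. Finally, use $K\le m+|r_f-m|+W_f$ and the independence of $r_f$ and $W_f$.

Hölder's inequality now yields $\mathbf Ee^{2\theta Y_f}\le e^{CL}$.

*Fluctuations across batches.* For $1\le g\le f$,
$$\Gamma_f-\Gamma_g\le\sum_{j=g}^{f-1}(O_j-W_j)\le\tfrac12B_{f-1}-\tfrac12\sum_{j=g}^{f-1}W_j.$$
Also $\Phi(s)\ge0$ for $s<\sigma_1$. So (17) gives $Q_i(t)\le\frac12B_{f-1}+2\Psi_f$ for $t\in I_f$, where
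$$\Psi_f=\max\Big\{\max_{1\le g\le f}\Big(Y_g-\tfrac12\sum_{j=g}^{f-1}W_j\Big),\ \ m-\tfrac12\sum_{j<f}W_j\Big\}\ \ge\ Y_f.$$

We have $\mathbf Ee^{-\theta W_j}\le e^{-\theta w/2}$. Bound the exponential of the maximum by a sum, and apply Cauchy–Schwarz to each term. As $f\to\infty$,
$$\mathbf Ee^{\theta\Psi_f}\le e^{CL}\sum_{j\ge0}e^{-j\theta w/4}+o(1)\le e^{CL}\Big(1+\frac4{\theta w}\Big)+o(1).$$
By (19), this is at most $e^{CL}$ for all large $f$, after enlarging $C$. Thus $\Pr(\Psi_f>x)\le e^{CL-\theta x}$, and
$$(\mathbf E\Psi_f^2)^{1/2}\le CL/\theta\le C\sqrt{mL}.$$

The interval $I_f$ contains at most $T+G_f$ slots. By (12), the independence of $G_f$ and $B_{f-1}$, and Cauchy–Schwarz,
$$\mathbf E\sum_{t\in I_f}Q_i(t)\le CT\big(\mathbf EB_{f-1}+\sqrt{mL}\big)$$
for all large $f$. The intervals $I_1,\dots,I_F$ cover slots $T,\dots,FT$, and $w=8\sqrt{mk\mu}\le8\sqrt m$. By (13), the upper time average of $\mathbf EQ_i$ is at most $C\sqrt{mL}$. This proves (3). ∎
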